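\documentclass[a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ab}{\mathbf{a}\cdot\mathbf{b}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\M}{\mathbf{M}}
\DeclareMathOperator{\trace}{trace}

\begin{document}
\title{The spectral radius determines the epidemic threshold for directed Chung-Lu random graphs with community structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral radius $\rho$ of a network is widely used to predict whether an SIS epidemic persists, through the mean field threshold $1/\rho$. We determine the true threshold of the stochastic process on directed Chung-Lu random graphs. It is a function $\beta_c(\rho)\geq 1/(\rho-\frac12)$ of the spectral radius alone, defined by the epidemic on a directed half-line. Below it the epidemic dies out in logarithmic time, and above it the epidemic lasts for a superpolynomial time. This holds for all expected in-degrees $\mathbf a$ and out-degrees $\mathbf b$ on $N$ nodes such that $\rho=\ab/\sum_i a_i$ stays above a constant larger than $1$ and $\ab\gg a_{max}b_{max}\log N$. We then allow finitely many communities, forming an irreducible network with $\rho>1$. If the degree distribution converges together with its first and mixed moments, however heavy its tails, the same threshold separates extinction times $\Theta(\log N)$ and $e^{\Theta(N)}$, and we identify the endemic level.
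\end{abstract}

\section{Introduction}
A main reason for estimating the spectral radius $\rho(A)$ of an adjacency matrix is the belief that it decides the fate of an epidemic. Consider the susceptible-infected-susceptible (SIS) process, or contact process, with recovery rate $1$ and infection rate $\beta$. Ganesh, Massouli\'e and Towsley \cite{GMT} proved that on an undirected graph it dies out quickly when $\beta\rho(A)<1$. Mean field approximations place the threshold exactly at $1/\rho(A)$, for directed networks as well \cite{LWV,MM}.

Burstein \cite{B} proved concentration bounds for the spectral radius of directed Chung-Lu graphs, supporting the approximation of \cite{ROH}, and extended them to a model with communities; see \cite{CS,HP} for later spectral results. In his simulations, networks with nearly the same degree statistics but different spectral radii sustained an epidemic for different lengths of time. This raises the question whether the spectral radius \emph{determines} the threshold of the stochastic process or only bounds it.

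For undirected random graphs it only gives a bound. In the sparse Erd\H{o}s-R\'enyi graph the spectral radius diverges while the threshold stays positive \cite{BNNS}, whereas for power law degrees the threshold is zero \cite{CD09}. Sharp thresholds were proved for random regular graphs in \cite{LS,MoV}, and first order asymptotics at large mean degree for more general degree distributions in \cite{NNS}. For directed random graphs, the closest rigorous results we know of \cite{CD11,MV,Ch} concern a discrete time process in which a node keeps no memory of its own state, so that the dual process is locally an ordinary branching process. In the SIS process a node stays infected and can reinfect the same neighbor, and this moves the threshold.

We show that for directed random graphs the spectral radius does determine the threshold, although the threshold is not $1/\rho$. We first fix the graph model and the dynamics.

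\begin{defn}[Directed Chung-Lu model]
Let $\mathbf a,\mathbf b\in[0,\infty)^N$ have the same sum $S>0$, and assume $p_{max}=a_{max}b_{max}/S\leq1$. The entries $A_{ij}$, which indicate an edge from $i$ to $j$, are independent Bernoulli variables with means $p_{ij}=b_ia_j/S$.
\end{defn}

\begin{defn}[SIS process]
Each node $i$ carries a Poisson process of \emph{recovery marks} of rate $1$, and each ordered pair $(i,j)$ a Poisson process of \emph{arrows} of rate $\beta>0$. These clocks are independent of each other and of $A$. A mark makes $i$ healthy. An arrow on $(i,j)$ infects $j$ if $i$ is infected and $A_{ij}=1$. We write $\xi^U_t$ for the infected set at time $t$ when $\xi^U_0=U$, and $T^U$ for the time at which it becomes empty. We omit $U$ when all nodes start infected.
\end{defn}

The process is monotone in $\beta$ and additive: $\xi_t^{U\cup V}=\xi_t^U\cup\xi_t^V$ \cite{L}. Probabilities refer to both the graph and the clocks, and ``with high probability'' means with probability tending to $1$ as $N\to\infty$.

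\begin{defn}
Let $\eta_t$ be the SIS process on the half-line $0\to1\to2\to\cdots$ with $\eta_0=\{0\}$, and let $u_k$ be the probability that node $k$ is ever infected. Restarting from the first infection of $k$ gives $u_{k+l}\geq u_ku_l$, so we can define
$$\phi(\beta)=\lim_{k\to\infty}u_k^{1/k}=\sup_{k\geq1}u_k^{1/k}.$$
\end{defn}

Note that $\phi\geq u_1=\beta/(1+\beta)$. The following lemma is proved in the appendix.

\begin{lem}\label{lem:phi}
\begin{enumerate}
\item[(a)] $\frac1\beta+\frac12\leq\frac1{\phi(\beta)}\leq1+\frac{2}{\beta(2+\beta)}$.
\item[(b)] $\phi$ is continuous and nondecreasing, and strictly increasing wherever $\phi<1$.
\item[(c)] For every $\beta_0>0$ there is $C$ such that $u_k\geq\phi^k/(C(k+1))$ for all $k$ and all $\beta\geq\beta_0$.
\item[(d)] For every $\epsilon>0$ there is $\gamma>0$ such that $\Pr(k\in\eta_t)\leq2((1+\epsilon)\phi)^ke^{-\gamma t}$ for all $\beta,k,t$.
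\end{enumerate}
\end{lem}

Hence for every $\rho>1$ there is a unique number $\beta_c(\rho)$ with
\begin{equation}\label{eq:betac}
\rho\,\phi(\beta_c(\rho))=1.
\end{equation}
It is continuous and decreasing in $\rho$, and
\begin{equation}\label{eq:bounds}
\frac1{\rho-\frac12}\leq\beta_c(\rho)\leq\sqrt{\frac{\rho+1}{\rho-1}}-1 .
\end{equation}
In particular $1/\beta_c(\rho)=\rho-\frac12+O(1/\rho)$ as $\rho\to\infty$. We put $\beta_c(\infty)=0$. In our main result, the degrees and $\beta$ may depend on $N$.

\begin{thm}\label{thm:main}
For every $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Consider a sequence of directed Chung-Lu graphs such that
$$\rho:=\frac{\ab}{S}\geq1+\epsilon,\qquad n:=\frac{\ab}{a_{max}b_{max}},\qquad \frac n{\log N}\to\infty .$$
Then $\rho(A)/\rho\to1$ in probability, and:
\begin{enumerate}
\item[(i)] if $\beta\leq(1-\epsilon)\beta_c(\rho)$, then $T\leq C\log N$ with high probability;
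\item[(ii)] if $\beta\geq(1+\epsilon)\beta_c(\rho)$, then $T\geq e^{cn}$ with high probability.
\end{enumerate}
\end{thm}

Since $n=\rho/p_{max}$, the condition on $n$ holds in both regimes studied in \cite{B}, namely $\rho\gg\log N$ and $p_{max}=O(N^{-\tau})$ with $\tau>0$. For constant degrees $n=N$.

The reason for (\ref{eq:betac}) is that on a directed tree an infection cannot leave a path and come back to it. Every path of length $k$ therefore transmits with the same probability $u_k\approx\phi^k$, whatever the degrees along it, and there are about $\rho^k$ such paths. A decay rate of this kind is a standard tool on homogeneous undirected trees \cite{LSe,L}, but there it depends on the tree.

The harder step is to prove long survival on a finite graph, whose edges are reused exponentially many times. We reduce it to an estimate for a single outbreak. If a large epidemic dies, then at some moment the descendants of just two infected nodes go on to reach a set of \emph{intermediate} size, and no more. Outbreaks of intermediate size are exponentially unlikely, so we can afford a union bound over an exponentially long time. No expansion property of the graph is needed. The paper is organized as follows.

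\begin{itemize}
\item In Section 2 we prove an extinction bound for every directed graph, in which $\phi(\beta)$ takes the place of $\beta$ in the criterion of \cite{GMT}. We also count the walks in our random graphs.
\item In Section 3 we prove a survival bound for finite graphs with independent edges (Theorem \ref{thm:survival}) and deduce Theorem \ref{thm:main}.
\item In Section 4 we treat community structure and heavy tailed degree distributions, and we find the endemic level.
\item In Section 5 we show that $\beta<\beta_c(\rho(A))$ is the best possible extinction criterion in terms of the spectral radius, and we discuss examples.
\end{itemize}

\section{Extinction Bounds, $\rho\,\phi(\beta)<1$}
Recall that $\one^TA^k\one$ counts the walks of length $k$. Our first bound uses the standard comparison of the contact process with its lift to a covering tree (see e.g.\ \cite{MoV}).

\begin{thm}\label{thm:ext}
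Let $\epsilon>0$, let $\gamma$ be as in Lemma \ref{lem:phi}(d), and put $z=(1+\epsilon)\phi(\beta)$. On every fixed directed graph,
$$\Pr(T>t)\leq2e^{-\gamma t}\sum_{k\geq0}z^k\,\one^TA^k\one .$$
\end{thm}
\begin{proof}
Form the forest whose nodes are the finite walks of the graph, with an edge from each walk to each of its one step extensions. Run the SIS process on this forest, starting with the walks of length $0$ infected.

We tag some of the infected walks, always with distinct endpoints. Initially all walks of length $0$ are tagged. A walk loses its tag when it recovers. When a tagged walk sends an arrow to its extension by $j$, the extension is tagged unless a tagged walk already ends at $j$. The set of endpoints of tagged walks then has exactly the jump rates of the SIS process on the original graph. So $\Pr(T>t)$ is at most the expected number of infected walks at time $t$.

The state of a walk depends only on the clocks along the path that leads to it in the forest. A walk of length $k$ is therefore infected with probability $\Pr(k\in\eta_t)$, and Lemma \ref{lem:phi}(d) finishes the proof.
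\end{proof}

\begin{cor}\label{cor:det}
If a fixed directed graph on $N\geq2$ nodes satisfies $\max(\rho(A),1)\,\phi(\beta)\leq1-\epsilon$, then $E(T)\leq CN\log N$, where $C$ depends only on $\epsilon$. If $A$ is also symmetric, then $E(T)\leq C\log N$.
\end{cor}
\begin{proof}
Here $z\leq1$ and $z\rho(A)\leq1-\epsilon^2$. Theorem \ref{thm:ext} gives $E(T)\leq\gamma^{-1}(1+\log 2Z)$ with $Z=\one^T(I-zA)^{-1}\one$. We have $|\det(I-zA)|\geq\epsilon^{2N}$, and every cofactor is at most $N!$ in modulus. Thus $Z\leq N^2N!\,\epsilon^{-2N}$. In the symmetric case $Z\leq N/\epsilon^2$.
\end{proof}

To get a logarithmic time on random graphs we need a polynomial bound on $Z$. As in \cite{BCG,C}, we work with the characteristic polynomial, which we compare with a product over cycles. Cycles are simple and directed, loops included, and $|\Gamma|$ is the length of $\Gamma$.

\begin{lem}\label{lem:walks}
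Fix $K$ and $\epsilon\in(0,1)$. Let $A$ have independent Bernoulli entries with mean matrix $P$. Suppose that for some $\rho=\rho_N\geq1$:
\begin{enumerate}
\item[(a)] $\trace(P^k)\leq K\rho^k$ and $\one^TP^k\one\leq KN^2\rho^k$ for all $k\geq1$;
\item[(b)] for each fixed $l$, the sum $Q_l=\sum\rho^{-|\Gamma|-|\Gamma'|}$ over pairs of distinct cycles of $A$ that share a node and have lengths at most $l$ tends to $0$ in probability.
\end{enumerate}
Put $z=(1-\epsilon)/\rho$. Then with high probability $z\rho(A)<1$ and $\sum_kz^k\one^TA^k\one\leq N^3$.
\end{lem}
\begin{proof}
Let $W=\sum_\Gamma z^{|\Gamma|}$ over all cycles of $A$, and let $W_l$ be the part with $|\Gamma|>l$. By (a), $E(W)\leq K/\epsilon$ and $E(W_l)\leq K(1-\epsilon)^l/\epsilon$. Let $Q=\sum z^{|\Gamma|+|\Gamma'|}$ over all unordered pairs of distinct cycles that share a node. Since $Q\leq Q_l+WW_l$ for every $l$, we have $Q\to0$ in probability.

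Let $\zeta$ be complex with $|\zeta|\leq z$. The determinant $\det(I-\zeta A)$ is the sum of $\prod(-\zeta^{|\Gamma|})$ over all families of pairwise disjoint cycles. The same sum over all families equals $\prod_\Gamma(1-\zeta^{|\Gamma|})$, which has modulus at least $e^{-W/\epsilon}$ because $z\leq1-\epsilon$. The two sums differ by at most $Qe^W$. Hence with high probability
$$|\det(I-\zeta A)|\geq\tfrac12e^{-W/\epsilon}\qquad\text{for all }|\zeta|\leq z,$$
and in particular $z\rho(A)<1$. By Cramer's rule,
$$[(I-zA)^{-1}]_{ij}\,\det(I-zA)=\sum_{\omega}z^{|\omega|}\det(I-zA_{\setminus\omega}).$$
Here $\omega$ runs over the simple paths of $A$ from $i$ to $j$, and $A_{\setminus\omega}$ is $A$ with the nodes of $\omega$ removed. Each determinant on the right has modulus at most $e^W$. By (a), the sum of $z^{|\omega|}$ over all simple paths has mean at most $N+KN^2/\epsilon$. As $W$ is tight, Markov's inequality gives the claim.
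\end{proof}

\section{Survival Bounds when $\rho\,\phi(\beta)>1$}
In this section $A$ has independent Bernoulli entries with an arbitrary mean matrix $P=(p_{ij})$. We measure sets of nodes with a vector that behaves like a Perron vector of $P$.

\begin{defn}
A nonzero vector $r\in[0,1]^N$ is a \emph{$(\rho,n)$-weight} if
$$(Pr)_i\geq\rho r_i\quad\text{and}\quad p_{ij}\leq\frac{\rho r_i}{n}\qquad\text{whenever }r_i,r_j>0 .$$
We write $r(U)=\sum_{i\in U}r_i$.
\end{defn}

The two inequalities imply that $\sum_ir_i\geq n$, and that for every node $i$,
\begin{equation}\label{eq:fresh}
\sum_{j\notin F}p_{ij}r_j\geq(1-\delta)\rho r_i\qquad\text{whenever }r(F)\leq\delta n .
\end{equation}
In the Chung-Lu model, $r=\mathbf b/b_{max}$ is a $(\rho,n)$-weight with the values of $\rho$ and $n$ in Theorem \ref{thm:main}.

To reach the exact threshold we must give credit for reinfections. Suppose that a node is infected from outside at each time of a finite set $\cS$. Let $J$ be the union of the intervals from each time in $\cS$ to the next recovery mark of the node. Let $\cS'$ be the set of times in $J$ at which an arrow occurs on a given outgoing pair. Then $\cS\mapsto\cS'$ is one step of a Markov chain on finite sets of times, in which $\emptyset$ is absorbing.

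\begin{lem}\label{lem:h}
For every $\epsilon\in(0,1]$ there is $H\geq1$ with the following property. Suppose that $\rho\phi(\beta)\geq1+\epsilon$, and put $\theta=\rho/(1+\epsilon/2)$. Then there is a function $h$, with $h(\emptyset)=0$ and $1\leq h(\cS)\leq H$ otherwise, such that for all $\cS\neq\emptyset$ and $\sigma\geq0$,
$$E\exp\big(-\sigma\theta\,E[h(\cS')\mid J]\big)\leq\exp\big(-\sigma h(\cS)+H\sigma^2\big).$$
\end{lem}
\begin{proof}
Since $e^{-y}\leq1-y+y^2/2$ for $y\geq0$, it is enough to find a variable $Y$ with
$$0\leq Y\leq\theta E[h(\cS')\mid J],\qquad E(Y)\geq h(\cS),\qquad E(Y^2)\leq2H .$$
Let $f$ be the indicator of $\cS\neq\emptyset$.

\textbf{Case 1:} $\theta u_1\geq1$. Take $h=f$, so that $E[h(\cS')\mid J]=1-e^{-\beta|J|}$. Let $\tau\leq|J|$ be the time from the first point of $\cS$ to the next mark, and put $Y=(1-e^{-\beta\tau})/u_1$. Then $E(Y)=1$ and $E(Y^2)=2(1+\beta)/(1+2\beta)\leq2$.

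\textbf{Case 2:} $\theta u_1<1$. We have $\theta\phi\geq1+\epsilon/3$ and $\phi\leq\beta$, so $1+\epsilon/3<\phi/u_1\leq1+\beta$. Thus $\beta>\epsilon/3$ and $\theta<1/u_1<1+3/\epsilon$. By Lemma \ref{lem:phi}(c) there is $k\geq1$, depending only on $\epsilon$, with $\theta^ku_k\geq1$.

Let $\cT$ be the transition operator of the chain. Then $\cT^kf(\cS)$ is the probability that node $k$ of the half-line is reached when node $0$ is infected at the times in $\cS$. So $\cT^kf\geq u_kf$. The function $h=\sum_{j=0}^{k-1}\theta^j\cT^jf$ therefore satisfies
$$\theta\cT h=h-f+\theta^k\cT^kf\geq h .$$
Both $h$ and $Y=\theta E[h(\cS')\mid J]$ are bounded in terms of $\epsilon$, and $h\geq f$.
\end{proof}

Let $\cC^U=\bigcup_{t\geq0}\xi_t^U$ be the set of nodes that are ever infected. The next lemma rules out outbreaks of intermediate weight. It is an analogue for the SIS process of Karp's gap theorem for reachable sets in a random directed graph \cite{K}.

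\begin{lem}\label{lem:gap}
For every $\epsilon\in(0,1]$ there are $\delta,c_1\in(0,\frac12)$ with the following property. If $r$ is a $(\rho,n)$-weight and $\rho\phi(\beta)\geq1+\epsilon$, then for every set $U$ and every $w\geq0$,
$$\Pr\big(w\leq r(\cC^U)\leq\delta n\big)\leq e^{-c_1w}.$$
\end{lem}
\begin{proof}
Take $h,H,\theta$ from Lemma \ref{lem:h}, and set $\delta=\epsilon/20$, $s=\epsilon/(32H)$ and $c_1=s\epsilon/8$.

The \emph{row} of node $i$ consists of its recovery marks and, for all $j$, the entry $A_{ij}$ and the arrows on $(i,j)$. The rows are independent. We uncover $\cC^U$ one row at a time. Every discovered node $i$ comes with a finite nonempty set $\cS_i$ of times at which it is known to be infected. At the start the nodes of $U$ are discovered, with $\cS_i=\{0\}$.

In one \emph{step} we take the first discovered node $i$ whose row is unread, read this row, and form $J$ from $\cS_i$ and the marks of $i$. Node $i$ is infected throughout $J$. Every undiscovered $j$ with $A_{ij}=1$ and an arrow on $(i,j)$ during $J$ is now discovered, and $\cS_j$ is the set of times of those arrows. Let $X$ be the sum of $r_jh(\cS_j)$ over the nodes discovered in this step.

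These steps ignore some reinfections, so they may stall before $\cC^U$ is exhausted. When the rows of all discovered nodes have been read, they determine the epidemic up to and including its first infection of an undiscovered node. If such an infection occurs, we discover that node, give it the one point set consisting of this infection time, and resume. Otherwise we stop, and the discovered set is $\cC^U$.

In each step, $i$, $\cS_i$ and the currently discovered set $F$ are functions of the rows read earlier. Conditionally on those rows, the row of $i$ has its original law. Suppose that $r(F)\leq\delta n$. Given also $J$, different nodes $j\notin F$ contribute independently to $X$. Using $1-e^{-y}\geq(1-sH)y$ for $0\leq y\leq sH$, and then (\ref{eq:fresh}), we obtain
\begin{align*}
E[e^{-sX}\mid J]&=\prod_{j\notin F}\Big(1-p_{ij}E\big[1-e^{-sr_jh(\cS')}\mid J\big]\Big)\\
&\leq\exp\big(-s(1-sH)(1-\delta)\rho r_i\,E[h(\cS')\mid J]\big).
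\end{align*}
Our constants satisfy $(1-sH)(1-\delta)\rho\geq(1+\epsilon/4)\theta$. Apply Lemma \ref{lem:h} with $\sigma=(1+\epsilon/4)sr_i$. As $h(\cS_i)\geq1$ and $H\sigma^2\leq4Hs^2r_i=c_1r_i$, we get, conditionally on the earlier rows,
$$E(e^{-sX})\leq\exp\big(-sr_ih(\cS_i)-c_1r_i\big).$$

So the product over successive steps of $\exp(sr_ih(\cS_i)+c_1r_i-sX)$ is a supermartingale, if we stop it when the exploration ends or the discovered weight exceeds $\delta n$. There are at most $N$ steps, and the final value has mean at most $1$.

If $r(\cC^U)\leq\delta n$, then every row of $\cC^U$ is read before we stop. Each term $r_jh(\cS_j)$ of each $X$ is then cancelled in the step that reads $j$, and the final value is at least $e^{c_1r(\cC^U)}$. Markov's inequality completes the proof.
\end{proof}

We now pass from a single outbreak to the whole history of the epidemic.

\begin{thm}\label{thm:survival}
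For every $\epsilon\in(0,1]$ there is $c>0$ with the following property. Let $N\geq2$, let $r$ be a $(\rho,n)$-weight, and let $\rho\phi(\beta)\geq1+\epsilon$. Then for all $U$ and all $w,t\geq0$,
\begin{equation}\label{eq:survival}
\Pr\big(r(\cC^U)\geq w,\ T^U\leq t\big)\leq e^{-cw}+(N+\beta N^2t)e^{-cn}.
\end{equation}
In particular $\Pr(T\leq t)\leq(2N+\beta N^2t)e^{-cn}$.
\end{thm}
\begin{proof}
Put $m=\delta n/2$ and $c=c_1\delta/2$, so that $c_1m=cn$. If $m<1$ the right side of (\ref{eq:survival}) exceeds $1$, so assume $m\geq1$. Call a set \emph{intermediate} if its weight lies in $(m,2m]$.

Let $\cC(V,\tau)$ be the set of nodes ever infected by the process that starts from $V$ at time $\tau$ and uses the clocks strictly after $\tau$. For fixed $V$ and $\tau$, it is intermediate with probability at most $e^{-cn}$, by Lemma \ref{lem:gap}. The same lemma gives $\Pr(w\leq r(\cC^U)\leq m)\leq e^{-cw}$. It remains to consider the event that $r(\cC^U)>m$ and $T^U\leq t$. Define
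$$R(\tau)=\max_{i\in\xi^U_\tau}r\big(\cC(\{i\},\tau)\big),$$
with $R(\tau)=0$ for $\tau\geq T^U$. This is a right continuous step function that changes only when a clock rings. Almost surely no two clocks ring together.

\textbf{Case 1:} $R(0)\leq m$. Add the nodes of $U$ one at a time in increasing order. By additivity, each raises the weight of the outbreak by at most $m$. So $\cC(V,0)$ is intermediate for some initial segment $V$ of $U$. This has probability at most $Ne^{-cn}$.

\textbf{Case 2:} $R(0)>m$. Let $\tau\leq t$ be the first time at which $R(\tau)\leq m$. Choose $i\in\xi^U_{\tau-}$ with $r(\cC(\{i\},\tau-))>m$. The ring at time $\tau$ must be a mark at $i$ or an arrow along an edge leaving $i$, because any other ring leaves $i$ infected with the same future outbreak. It is not a mark at $i$, for then $\cC(\{i\},\tau-)=\{i\}$, which has weight at most $1\leq m$. So it is an arrow along an edge $(i,j)$, and
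$$\cC(\{i\},\tau-)=\cC(\{i\},\tau)\cup\cC(\{j\},\tau).$$
Both $i$ and $j$ belong to $\xi^U_\tau$, so each set on the right has weight at most $m$. Hence $\cC(\{i,j\},\tau)$ is intermediate.

The clocks after an arrow are independent of the earlier clocks and of $A$. So the expected number of arrows in $[0,t]$, over all $N^2$ pairs $(i,j)$, after which $\cC(\{i,j\},\tau)$ is intermediate is at most $\beta N^2te^{-cn}$. This proves (\ref{eq:survival}). For the last claim, let $U$ be the set of all nodes and take $w=n$.
\end{proof}

\begin{rem}\label{rem:seed}
With $w=r(U)$, (\ref{eq:survival}) bounds $\Pr(T^U\leq t)$. Thus even a single infected node $i$ starts a long epidemic with probability at least $1-e^{-cr_i}$, up to the last term of (\ref{eq:survival}).
\end{rem}

The two sides fit together whenever $P$ has bounded rank.

\begin{thm}\label{thm:rank}
Fix $K$ and $\epsilon\in(0,1)$. Let $P$ have rank at most $K$. Suppose that a nonzero $r\in[0,1]^N$ satisfies $Pr=\rho r$ and $p_{ij}\leq\rho r_i/n$ for all $i,j$, where $\rho\geq1+\epsilon$ and $n/\log N\to\infty$. Then all the conclusions of Theorem \ref{thm:main} hold.
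\end{thm}
\begin{proof}
There is $\epsilon'\in(0,1)$, depending only on $\epsilon$, such that for all $\rho\geq1+\epsilon$,
$$\rho\,\phi\big((1-\epsilon)\beta_c(\rho)\big)\leq1-\epsilon',\qquad\rho\,\phi\big((1+\epsilon)\beta_c(\rho)\big)\geq1+\epsilon'.$$
Indeed, by Lemma \ref{lem:phi}(a,b) the left sides are continuous in $\rho$, lie strictly below and above $1$ respectively, and tend to $1\mp\epsilon$ as $\rho\to\infty$.

For (ii), monotonicity lets us take $\beta=(1+\epsilon)\beta_c(\rho)$, which is bounded. Then apply Theorem \ref{thm:survival} with $t=e^{cn/2}$.

For (i), we check the hypotheses of Lemma \ref{lem:walks}. For $k\geq1$,
\begin{equation}\label{eq:entry}
(P^k)_{ij}\leq(P^{k-1}r)_i\,\frac\rho n\leq\frac{\rho^k}n .
\end{equation}
So $\rho(P)=\rho$, and (a) follows from (\ref{eq:entry}) and the bound on the rank. For (b), the union of two distinct intersecting cycles $\Gamma,\Gamma'$ is obtained from $\Gamma$ by attaching at least one segment of $\Gamma'$ whose endpoints lie on $\Gamma$ and whose edges and inner nodes are new. Summing the probability of a segment with $k$ edges over its inner nodes gives at most $\rho^k/n$, by (\ref{eq:entry}). Summing over $\Gamma$ gives at most $K\rho^{|\Gamma|}$. The union has at most $|\Gamma|+|\Gamma'|$ edges and, for fixed $l$, boundedly many shapes. Hence $E(Q_l)=O(1/n)$.

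Lemma \ref{lem:walks} now shows that $\rho(A)\leq(1+o(1))\rho$ in probability. In case (i) we have $(1+\epsilon')\phi(\beta)\leq(1-\epsilon'^2)/\rho$. So with high probability Theorem \ref{thm:ext} gives $\Pr(T>t\mid A)\leq2N^3e^{-\gamma t}$, which proves (i).

Finally, fix $\kappa\in(0,\epsilon/2)$ and choose $\beta$ with $\rho\phi(\beta)=1+\kappa$. This $\beta$ is bounded, so $T\geq N^2$ with high probability by Theorem \ref{thm:survival}. On the event $\rho(A)\leq\rho/(1+2\kappa)$, Corollary \ref{cor:det} gives $E(T\mid A)=O(N\log N)$. The probability of this event must therefore tend to $0$, and $\rho(A)/\rho\to1$.
\end{proof}

Theorem \ref{thm:main} is the case $K=1$, $r=\mathbf b/b_{max}$.

\section{Partitioned Chung-Lu Model}
We use the community model of \cite{B}, with any fixed number of communities. We cap the edge probabilities at $1$, so that degrees far above $\sqrt S$ are allowed.

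\begin{defn}
Divide the nodes into $K$ communities and fix a set of ordered pairs of communities. For each such pair $e=(g,g')$, let $\mathbf b^e$ and $\mathbf a^e$ be nonnegative vectors supported on $g$ and $g'$ respectively, both with sum $S_e>0$. Put
$$\bar p_{ij}=\sum_e\frac{b_i^ea_j^e}{S_e},\qquad p_{ij}=\min(1,\bar p_{ij}),\qquad(\M_N)_{ef}=\frac{\mathbf a^e\cdot\mathbf b^f}{S_e}.$$
Edges are present independently with probabilities $p_{ij}$.
\end{defn}

For two communities, $\M_N$ is the transpose of the $4\times4$ matrix in \cite{B}. The matrix $\bar P=(\bar p_{ij})$ has rank at most $K^2$ and the same nonzero eigenvalues as $\M_N$. Moreover, if $\M_Nv=\rho v$, then $\sum_ev_e\mathbf b^e$ satisfies the eigenvalue equation of $\bar P$ for $\rho$. We first state a result for arbitrary degree sequences.

\begin{cor}\label{cor:part}
Fix $K$ and $\epsilon\in(0,1)$. Suppose that all $\bar p_{ij}\leq1$ and that $\M_Nv=\rho v$, with $v$ positive and $\rho\geq1+\epsilon$. Put
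$$p_*=\max_{e,i}b_i^e\cdot\max_{e,j}\frac{a_j^e}{S_e},\qquad n=\frac{\rho\,v_{min}}{Kp_*v_{max}} .$$
If $n/\log N\to\infty$, then all the conclusions of Theorem \ref{thm:main} hold.
\end{cor}
\begin{proof}
Let $r=\sum_ev_e\mathbf b^e/(Kv_{max}\max_{e,i}b_i^e)$. Each node has at most $K$ nonzero entries $b_i^e$, so $r_i\leq1$. Also $p_{ij}\leq\max_{e,j}(a_j^e/S_e)\sum_eb_i^e\leq\rho r_i/n$. Apply Theorem \ref{thm:rank}.
\end{proof}

For sparse graphs with a limiting degree distribution, we need no condition on the largest degrees. The \emph{type} of node $i$ consists of its community and its degrees $(a_i^e,b_i^e)_e$.

\begin{defn}
A sequence of partitioned models is \emph{regular} if the type of a uniformly chosen node converges in distribution to a random type with degrees $(a^e,b^e)_e$, and
$$\frac{S_e}N\to E(a^e)=E(b^e)\in(0,\infty),\qquad\frac{\mathbf a^e\cdot\mathbf b^f}N\to E(a^eb^f)\in[0,\infty].$$
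We also require the limit $\M$ of $\M_N$ to be irreducible. We set $\rho(\M)=\infty$ if $\M$ has an infinite entry.
\end{defn}

\begin{thm}\label{thm:part}
Consider a regular sequence with $\rho=\rho(\M)\in(1,\infty]$. Then $\rho(A)\to\rho$ in probability. For each fixed $\beta>0$ there are $c,C>0$ such that, with high probability,
\begin{enumerate}
\item[(i)] $c\log N\leq T\leq C\log N$ if $\beta<\beta_c(\rho)$;
\item[(ii)] $e^{cN}\leq T\leq e^{CN}$ if $\beta>\beta_c(\rho)$.
\end{enumerate}
\end{thm}
\begin{proof}
Call a node \emph{light} if all its degrees are below $L$, where $L$ is not an atom of any limiting degree. Define $\M_{N,L}$ like $\M_N$, with the dot products restricted to light nodes. As $N\to\infty$ it converges to a matrix $\M^{(L)}$, and $\M^{(L)}$ increases to $\M$ as $L\to\infty$. So $\M^{(L)}$ is irreducible for large $L$, and $\rho(\M^{(L)})\to\rho$.

For (ii), fix a large $L$ with $\rho(\M^{(L)})\phi(\beta)>1$. Let $v$ be the right Perron vector of $\M_{N,L}$ with sum $1$. It converges to a positive vector. Put
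\begin{equation}\label{eq:light}
r_i=\frac1L\sum_ev_eb_i^e\ \text{ for light }i,\qquad r_i=0\ \text{ otherwise}.
\end{equation}
For large $N$ and light $i,j$ we have $p_{ij}=\bar p_{ij}=O(r_i/N)$ and $(Pr)_i=\rho(\M_{N,L})r_i$. So $r$ is a $(\rho(\M_{N,L}),n)$-weight with $n$ of order $N$, and Theorem \ref{thm:survival} gives the lower bound. For the upper bound, there are $O(N)$ edges with high probability. In each unit of time, with probability $e^{-O(N)}$, no edge carries an arrow and every node has a recovery mark.

For (i) we have $\rho<\infty$, and we check Lemma \ref{lem:walks} with $\rho_N=\rho(\M_N)\to\rho$. We have
$$\trace(P^k)\leq\trace(\M_N^k)\leq K^2\rho_N^k,\qquad\one^TP^k\one\leq\sum_{e,f}S_e(\M_N^{k-1})_{ef}=O(N\rho_N^k),$$
uniformly in $k$, because the Perron vector of $\M_N$ has a positive limit. The expected number of cycles of length $k$ that contain a node which is not light is at most $\trace(\M_N^k)-\trace(\M_{N,L}^k)$. This tends to $0$ as $N\to\infty$ and then $L\to\infty$. Between light nodes $p_{ij}=O(1/N)$, and the union of two distinct intersecting cycles has more edges than nodes. So for fixed $l$ and $L$, the expected number of such unions of light cycles of length at most $l$ is $O(1/N)$. Hence $Q_l=0$ with high probability.

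Lemma \ref{lem:walks} and Theorem \ref{thm:ext} now give the upper bound in (i). The lower bound holds because, with high probability, some node has no recovery mark before time $\frac12\log N$.

When $\rho<\infty$, Lemma \ref{lem:walks} also gives $\rho(A)\leq\rho+o(1)$ in probability. For any $\rho'\in(1,\rho)$, choose $\beta\in(\beta_c(\rho),\beta_c(\rho'))$. Then (ii) and Corollary \ref{cor:det} show that $\rho(A)>\rho'$ with high probability.
\end{proof}

We can also describe the endemic state. Consider the random tree in which the root has the limiting type, and a node with in-degrees $(a^e)_e$ has, independently for each $e$, a Poisson($a^e$) number of children of \emph{class} $e$. The types of these children are drawn independently from the limiting law biased by $b^e$. Run the SIS process from the root, with edges directed from parent to child. Let $Z_k$ be the number of nodes at depth $k$ that are ever infected, and put
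$$\pi_k(\beta)=\Pr(Z_k>0),\qquad\pi(\beta)=\lim_{k\to\infty}\pi_k(\beta).$$

\begin{thm}\label{thm:level}
In the setting of Theorem \ref{thm:part}, let $\beta>\beta_c(\rho)$. Then $\pi(\beta)>0$, and there is $c>0$ such that $|\xi_{t_N}|/N\to\pi(\beta)$ in probability whenever $t_N\to\infty$ and $t_N\leq e^{cN}$. Moreover $\pi(\beta)\to0$ as $\beta\downarrow\beta_c(\rho)$.
\end{thm}
\begin{proof}
Reversing time and all edges shows that $|\xi_t|$ has the law of the number of nodes $i$ with $\hat T^{\{i\}}>t$, where hats refer to the reversed graph. The reversed graphs form a regular sequence with $\mathbf a$ and $\mathbf b$ exchanged and the same $\rho$.

We use the usual branching process approximation (cf.\ \cite{CO}). Weak convergence together with convergence of the means implies that $\max_jb_j^e/S_e\to0$ and that the $b^e$-biased empirical law of the types converges. So the types of the in-neighbors of a node converge to the Poisson process described above, and the probability of meeting any of boundedly many earlier nodes tends to $0$. By induction on $k$, the depth $k$ explorations of the reversed graph from two uniformly chosen nodes are disjoint with high probability and converge to two independent copies of the tree.

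It follows that the fraction of nodes whose reversed epidemic reaches depth $k$ converges to $\pi_k$ in $L^2$. The probability of surviving until $t_N$ without reaching depth $k$ tends to $0$, since the size of the explored neighborhood is tight. Letting $k\to\infty$, we get $|\xi_{t_N}|/N\leq\pi+o(1)$ in probability.

For the matching bound on the mean, take the weight (\ref{eq:light}) for the reversed graph. It is bounded below on the open set $O$ of light types with $\max_ea^e>1/L$. By irreducibility, for large $L$ each biased law gives $O$ positive probability. In the tree, the type of a child is independent of its infection, given its class. So almost surely, if infinitely many nodes are infected, then infinitely many infected nodes have types in $O$. Hence for a uniformly chosen $i$ and every $w$,
$$\liminf_{N\to\infty}\Pr\big(r(\hat\cC^{\{i\}})\geq w\big)\geq\pi .$$
Apply (\ref{eq:survival}) and let $w\to\infty$. This gives $\liminf E|\xi_{t_N}|/N\geq\pi$, provided that the constant $c$ in the bound on $t_N$ is small enough. Convergence in probability follows. By Remark \ref{rem:seed} this mean is also bounded away from $0$, so $\pi>0$.

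Finally, let $\rho<\infty$ and $\beta=\beta_c(\rho)$. The mean number of nodes at depth $k$ is $O(\rho^k)$, so $E(Z_k)=O(\rho^ku_k)=O(1)$. A child of any class is itself childless with probability at least some $q>0$. Given the past and $Z_k\leq z$, we thus have $Z_{k+1}=0$ with probability at least $q^z$. So almost surely $Z_k$ reaches $0$ or tends to infinity, and Fatou's lemma gives $\pi(\beta_c)=0$. For $\rho=\infty$, trivially $\pi(0)=0$. As $\pi$ is a decreasing limit of the continuous functions $\pi_k$, it is upper semicontinuous, and the last claim follows.
\end{proof}

\section{Applications}
Our results settle how much the spectral radius alone can guarantee about an arbitrary network.

\begin{cor}
Fix $\rho>1$ and $\beta>0$. Let $T^*_N$ be the largest value of $E(T)$ over all directed graphs on $N$ nodes with $\rho(A)\leq\rho$. If $\beta<\beta_c(\rho)$, then $T_N^*=O(N\log N)$. If $\beta>\beta_c(\rho)$, then $T^*_N\geq e^{cN}$ for some $c>0$ and all large $N$.
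\end{cor}
\begin{proof}
The first claim is Corollary \ref{cor:det}. For the second, choose $\rho'\in(1,\rho)$ with $\beta>\beta_c(\rho')$, and apply Theorem \ref{thm:main} with all degrees equal to $\rho'$.
\end{proof}

The correction to the mean field threshold is substantial in sparse networks. For $\rho=2$, (\ref{eq:bounds}) gives $0.666<\beta_c<0.733$, against the mean field value $0.5$. We have no closed form for $\beta_c$, but it can be computed to any accuracy. Indeed $u_k$ is a hitting probability of a finite Markov chain, and $u_k\leq\phi^k\leq C(k+1)u_k$, with a constant made explicit in the appendix.

Hubs matter only through the spectral radius. For a regular sequence with one community and $\rho>1$, Theorem \ref{thm:part} shows that the threshold is positive exactly when $E(ab)<\infty$. If in-degree and out-degree are independent with mean $d>1$, the threshold is $\beta_c(d)$, as for constant degrees, even when both follow power laws with infinite variance. For undirected power law graphs the threshold is zero \cite{CD09}, because a hub is reinfected by its own neighbors.

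Community structure also acts only through the spectral radius, which gives a rigorous basis to the comparison made numerically in \cite{B}. For example, take two equal communities and $0<x<1$. Give each node expected in-degree and out-degree $x$ towards the other community, and $3-x$ or $1-x$ within the first or the second community respectively. The total degrees do not depend on $x$, and $\ab/S=5/2$. However $\rho=2-x+\sqrt{1+x^2}$. By (\ref{eq:bounds}), the threshold is below $0.42$ for $x$ near $0$ and above $0.52$ for $x$ near $1$.

Our arguments do not give the extinction time at $\beta=\beta_c(\rho)$. The survival bound also uses the independence of the rows, so it does not cover models in which the edges $i\to j$ and $j\to i$ are correlated.

\appendix
\section{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:phi}]
We begin with two estimates. Put $\tau_{-1}=0$, and let $\tau_k$ be the first recovery mark of node $k$ after $\tau_{k-1}$. By induction, node $k$ is healthy at all times from $\tau_k$ on. As $\tau_k$ is a sum of $k+1$ independent standard exponentials, $E(e^{\tau_k/2})=2^{k+1}$, and so
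\begin{equation}\label{eq:time}
\Pr(k\in\eta_t)\leq\min\big(u_k,\,2^{k+1}e^{-t/2}\big).
\end{equation}
Let $m_k=\int_0^\infty\Pr(k\in\eta_t)\,dt$. Each infectious period has mean $1$, so $m_k$ is also the expected number of infectious periods of node $k$. Node $k+l$ can be reached only from one of these periods, so the strong Markov property gives $u_{k+l}\leq m_ku_l$. Iterating gives $\phi^k\leq m_k$, and integrating (\ref{eq:time}) yields
\begin{equation}\label{eq:mk}
\phi^k\leq m_k\leq2u_k\big(1+\log(2^{k+1}/u_k)\big).
\end{equation}

\textbf{Part (c).} Insert $u_k\geq u_1^k\geq(\beta_0/(1+\beta_0))^k$ into the logarithm in (\ref{eq:mk}).

\textbf{Part (d).} Choose $\beta_0>0$ and then $\gamma\in(0,\frac12]$ so that
$$\frac{1+\beta_0}{1-\gamma}\leq1+\epsilon,\qquad\Big(\frac2{\phi(\beta_0)}\Big)^{2\gamma}\leq1+\epsilon .$$
For $\beta\geq\beta_0$, use $\min(x,y)\leq x^{1-2\gamma}y^{2\gamma}$ and $u_k\leq\phi^k$ in (\ref{eq:time}). For $\beta<\beta_0$, count the sequences of $k$ arrows that carry the infection to node $k$ at time $t$ without meeting a recovery mark. This gives
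$$\Pr(k\in\eta_t)\leq e^{-t}\frac{(\beta t)^k}{k!}\leq\Big(\frac\beta{1-\gamma}\Big)^ke^{-\gamma t},$$
and $\beta\leq(1+\beta_0)\phi$.

\textbf{Part (a).} The expected time during which $k$ is infected and $k+1$ is healthy equals $m_{k+1}/\beta$. Each infection of $k+1$ starts a period of mean $\frac12$ during which both are infected. Hence $m_k\geq(\frac1\beta+\frac12)m_{k+1}$. With $m_0=1$ and $\phi^k\leq m_k$, this gives the first inequality.

For the second, keep at most two infected nodes by discarding the left node of a pair when the right node infects a new one. This process is contained in $\eta_t$. From $\{k\}$ it jumps to $\{k,k+1\}$ at rate $\beta$ and to $\emptyset$ at rate $1$. From $\{k-1,k\}$ it jumps to $\{k,k+1\}$ at rate $\beta$, and to each of $\{k-1\}$ and $\{k\}$ at rate $1$. For $z=1+2/(\beta(2+\beta))$, the function
$$f(\emptyset)=0,\qquad f(\{k\})=\frac{\beta z^{k+1}}{1+\beta},\qquad f(\{k-1,k\})=z^k$$
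is harmonic for this chain. Stopping when the chain dies or first reaches $k\geq1$ gives $u_k\geq f(\{0\})z^{-k}$. So $\phi\geq1/z$.

\textbf{Part (b).} Let $\beta<\beta'$. Color each arrow of the rate $\beta'$ process black with probability $\beta/\beta'$ and red otherwise. An infection path to node $k$ uses exactly $k$ arrows, so $(\beta/\beta')^ku_k(\beta')\leq u_k(\beta)\leq u_k(\beta')$. Thus $\phi$ is nondecreasing and continuous.

Now suppose that $\phi(\beta)<1$, and write $u_k=u_k(\beta)$. Let $J_k$ be the set of times at which $k$ is infected in the process that uses only black arrows. Let $D_k$ be the event that, during $J_k$, the pair $(k,k+1)$ has a red arrow and no black arrow. These events are disjoint. Each $D_k$ depends only on the clocks of nodes $0,\dots,k$ and of the pairs leaving them, and on $D_k$ the full process infects $k+1$. Restarting from the first such red arrow gives
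$$u_l(\beta')\geq\sum_{k<l}\Pr(D_k)\,u_{l-k-1}(\beta')\qquad(l\geq1).$$
If $z\phi(\beta')<1$, then $\sum_lu_l(\beta')z^l$ is finite. Multiplying by $z^l$ and summing shows that
\begin{equation}\label{eq:renewal}
\sum_k\Pr(D_k)z^{k+1}<1\qquad\text{whenever }0<z<1/\phi(\beta').
\end{equation}

Fix $0<x<1-\phi(\beta)$. We have $E[e^{-\beta|J_k|};|J_k|>0]=u_k-u_{k+1}$. Also $\Pr(0<|J_k|<x)\leq xu_k$, because the first infectious period is a standard exponential. With $q=1-e^{-(\beta'-\beta)x}$, we obtain
$$\Pr(D_k)=E\Big[e^{-\beta|J_k|}\big(1-e^{-(\beta'-\beta)|J_k|}\big)\Big]\geq q\big((1-x)u_k-u_{k+1}\big).$$
Hence for $0<z<1/\phi(\beta)$,
$$\sum_k\Pr(D_k)z^k\geq q\Big(1-x-\frac1z\Big)\sum_ku_kz^k .$$
By (c), $\sum_ku_k\phi(\beta)^{-k}=\infty$, so the right side tends to infinity as $z\uparrow1/\phi(\beta)$. This contradicts (\ref{eq:renewal}) unless $\phi(\beta')>\phi(\beta)$.
\end{proof}

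\begin{thebibliography}{99}
\bibitem{BNNS} S. Bhamidi, D. Nam, O. Nguyen and A. Sly. Survival and extinction of epidemics on random graphs with general degree. \emph{Ann. Probab.} 49, 2021.
\bibitem{BCG} C. Bordenave, D. Chafa\"i and D. Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields} 182, 2022.
\bibitem{B} D. Burstein. Asymptotics of the spectral radius for directed Chung-Lu random graphs with community structure. arXiv:1705.10893, 2017.
\bibitem{CO} J. Cao and M. Olvera-Cravioto. On a general class of inhomogeneous random digraphs. arXiv:1712.03319, 2017.
\bibitem{Ch} S. Chatterjee. Phase transition for the threshold contact process, an approximation of heterogeneous random Boolean networks. \emph{Probab. Theory Related Fields} 165, 2016.
\bibitem{CD09} S. Chatterjee and R. Durrett. Contact processes on random graphs with power law degree distributions have critical value 0. \emph{Ann. Probab.} 37, 2009.
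\bibitem{CD11} S. Chatterjee and R. Durrett. Persistence of activity in threshold contact processes, an ``annealed approximation'' of random Boolean networks. \emph{Random Structures Algorithms} 39, 2011.
\bibitem{C} S. Coste. Sparse matrices: convergence of the characteristic polynomial seen from infinity. arXiv:2106.00593, 2021.
\bibitem{CS} S. Coste and L. Stephan. A simpler spectral approach for clustering in directed networks. arXiv:2102.03188, 2021.
\bibitem{GMT} A. Ganesh, L. Massouli\'e and D. Towsley. The effect of network topology on the spread of epidemics. \emph{Proc. IEEE INFOCOM}, 2005.
\bibitem{HP} R. S. Hazra and G. Passuello. Spectrum of directed inhomogeneous random graphs. arXiv:2607.08696, 2026.
\bibitem{K} R. M. Karp. The transitive closure of a random digraph. \emph{Random Structures Algorithms} 1, 1990.
\bibitem{LSe} S. Lalley and T. Sellke. Limit set of a weakly supercritical contact process on a homogeneous tree. \emph{Ann. Probab.} 26, 1998.
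\bibitem{LS} S. Lalley and W. Su. Contact processes on random regular graphs. \emph{Ann. Appl. Probab.} 27, 2017.
\bibitem{LWV} C. Li, H. Wang and P. Van Mieghem. Epidemic threshold in directed networks. arXiv:1303.0783, 2013.
\bibitem{L} T. M. Liggett. \emph{Stochastic Interacting Systems: Contact, Voter and Exclusion Processes}. Springer, 1999.
\bibitem{MV} T. Mountford and D. Valesin. Supercriticality of an annealed approximation of Boolean networks. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{MoV} J.-C. Mourrat and D. Valesin. Phase transition of the contact process on random regular graphs. \emph{Electron. J. Probab.} 21, 2016.
\bibitem{MM} V. B. M\"uller and F. L. Metz. Epidemic threshold and localization of the SIS model on directed complex networks. arXiv:2508.06332, 2025.
\bibitem{NNS} D. Nam, O. Nguyen and A. Sly. Critical value asymptotics for the contact process on random graphs. \emph{Trans. Amer. Math. Soc.} 375, 2022.
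\bibitem{ROH} J. G. Restrepo, E. Ott and B. R. Hunt. Approximating the largest eigenvalue of network adjacency matrices. \emph{Phys. Rev. E} 76, 056119, 2007.
\end{thebibliography}
\end{document}
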